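# Limits of Demand-Robust Congestion Pricing: Topological Dichotomies and Tight Hardness for Nonnegative Fixed Tolls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Road tolls usually stay fixed while demand changes. Paul et al. recently proposed making them robust with a nonnegative penalty derived from the network topology. We study how far any fixed nonnegative toll can go when latencies are of BPR type with a common exponent $p$. For networks with a common origin or destination, we prove that only two cases occur. If the links used by routes contain no directed cycle, one toll is optimal at every demand, as was known. Otherwise, for suitable latencies, no toll appreciably improves on the untolled Price of Anarchy bound $\rho_p$. We prove a second such dichotomy for two-way networks with symmetric origin–destination (OD) sets. Even with one OD pair and two demand levels, it is NP-hard to approximate the best worst-case efficiency ratio within any constant factor below $\rho_p$. Charging nothing achieves the factor $\rho_p$. When the demand of one OD pair varies by a fraction $\theta\le1/2$, the approximation threshold is $1+\Theta(\theta^2)$, and the uncorrected Pigouvian toll already attains this order.

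## I. INTRODUCTION

Drivers who choose their own routes create more delay than necessary. For polynomial latencies of degree $p$ with nonnegative coefficients, the loss is at most a factor $\rho_p$, where $\rho_1=4/3$ and $\rho_4\approx2.15$ [3], [4]. Pigouvian tolls remove this loss at the demand for which they are computed [2], but a posted toll has to serve many demands.

Paul et al. [1] measure a fixed toll by its worst efficiency ratio over a set of demands. They add a Forman–Ricci curvature penalty to a base-demand Pigouvian toll and bound the loss through the distance to the correct toll. Yang et al. [6] also bound the loss of a given inexact toll. These results leave two questions open. Which topologies allow a robust toll, and can one be found efficiently when it exists?

The closest earlier work is by Colini-Baldeschi, Klimm, and Scarsini [5]. For Bureau of Public Roads (BPR) latencies with a common exponent, they construct tolls that are optimal at every demand. These tolls are negative in general, but can be made nonnegative on acyclic networks. They also give a cyclic example in which no nonnegative toll is exactly optimal at every demand. We determine the size of the unavoidable loss and, for two classes of networks, exactly which topologies incur it. The classification is in the spirit of Milchtaich's for Braess's paradox [7].

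Toll design is known to be hard when payments count as a cost [9], when only some links can be tolled [10], and in atomic games [11]. Here every link can be tolled and only travel time counts, so a single demand level poses no difficulty. We show that a second level makes the problem as hard to approximate as it can be. The idea of embedding a two-disjoint-paths instance in a small routing network is due to Roughgarden [8].

Our constructions use the fact that free-flow times govern light traffic and congestion terms govern heavy traffic [13]. Fig. 1 shows the mechanism.

| Link | $s\to u$ | $u\to v$ | $v\to t$ | $s\to v$ | $v\to u$ | $u\to t$ |
|---|---|---|---|---|---|---|
| Latency | $(x/\xi)^p$ | $(x/\xi)^p$ | $x^p$ | $\xi$ | $1+\xi$ | $\xi$ |

*Fig. 1. A Wheatstone network with a two-way bridge, for small $\xi>0$. Very light traffic must take $s,u,v,t$, so the toll on $vt$ cannot be much larger than the toll on $ut$. At demand 1, almost all traffic must reach $v$ directly. Diverting part of it through $v,u,t$ requires the toll on $vt$ to exceed the toll on $ut$ by a constant.*

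**Contributions.** For fixed nonnegative tolls and common-exponent BPR latencies, we prove the following. *(1) Common origin or destination:* The best guarantee that holds for all latencies is $1$ if the links used by routes are acyclic, and $\rho_p$ otherwise. *(2) Two-way networks:* With symmetric OD sets and direction-dependent latencies, the guarantee is again $1$ or $\rho_p$, and we describe both cases. *(3) Large shifts:* With one OD pair and two well-separated demands, it is NP-hard to distinguish optimal ratio at most $1+\varepsilon$ from optimal ratio at least $\rho_p-\varepsilon$. With more demand levels, this extends to any fixed number of toll plans. *(4) Small shifts:* With one OD pair and relative shifts of size $\theta\le1/2$, the approximation threshold is $1+\Theta(\theta^2)$.

## II. PRELIMINARIES

### A. Traffic Networks and Routing Games

A network is a directed graph $G=(V,\mathcal E)$ with a set $\mathcal W$ of OD pairs. A *$w$-route* is a simple directed path joining the pair $w\in\mathcal W$. Every pair is assumed to have a route. A link is *useful* if it lies on a route.

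For a path $P$, we write $\mathbf 1_P$ for its link incidence vector and $P[u,v]$ for its subpath from $u$ to $v$. Its initial part up to $v$ is $P[\cdot,v]$. For a link vector $\tau$, let $\tau(P):=\sum_{e\in P}\tau_e$.

A demand is a nonzero vector $d\in\mathbb R_{\ge0}^{\mathcal W}$. With one OD pair, it is a positive number. A feasible flow distributes $d_w$ over the $w$-routes and induces link flows $f_e$. Throughout, $p\ge1$ is a fixed integer and latencies have the BPR form
$$\ell_e(x)=a_e+\beta_ex^p,\qquad a_e,\beta_e>0.$$

### B. Tolled Equilibrium, Social Optimum, and Price of Anarchy

**Definition 1 (Tolled equilibrium).** A *toll* is a vector $\tau\in\mathbb R_{\ge0}^{\mathcal E}$. A feasible flow is a Wardrop equilibrium under $\tau$ if every used route minimizes $\sum_{e\in P}(\ell_e(f_e)+\tau_e)$ among the routes $P$ of its OD pair.

The equilibrium link flow $f^\tau(d)$ is the unique minimizer of the Beckmann potential $\sum_e\int_0^{f_e}(\ell_e(x)+\tau_e)\,dx$ [2].

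**Definition 2 (Efficiency ratio).** The social cost is $\mathcal J(f):=\sum_ef_e\ell_e(f_e)$, and $f^\star(d)$ is its minimizer. The efficiency ratio is
$$r(\tau,d):=\mathcal J(f^\tau(d))/\mathcal J(f^\star(d)).$$

The *average latency* is the social cost divided by the total demand. The optimum is the equilibrium for the marginal costs $a_e+(p+1)\beta_ex^p$. The Pigouvian toll is $\tau^\star_e(d):=p\beta_ef^\star_e(d)^p$. By [4],
$$r(0,d)\le\rho_p,\qquad\text{where}\quad \frac1{\rho_p}:=\min_{0\le x\le1}\,(x^{p+1}+1-x).\tag{1}$$

### C. Two Results from Graph Theory

**(F1) Series–parallel graphs** [7], [14]. Suppose every edge of a connected undirected graph lies on a simple $x$–$y$ path. The following are equivalent:

- The graph is series–parallel with ends $x,y$, that is, built from single edges by series and parallel composition.
- No two simple $x$–$y$ paths visit two nodes in opposite orders.
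- Some numbering of the nodes increases along every simple $x$–$y$ path.

**(F2) Disjoint paths** [12]. Given a directed graph $H$ with distinct nodes $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are node-disjoint $s_1$–$t_1$ and $s_2$–$t_2$ paths.

We call $H$ *linked* if such paths exist. Deleting the links into $s_1,s_2$ and out of $t_1,t_2$ does not change the answer, so we assume there are none. We also assume that each $t_i$ is reachable from $s_i$.

## III. Problem Statement and Solution Approach

**Problem Statement.** The robustness objective of [1] is $\eta_{\mathcal D}(\tau):=\sup_{d\in\mathcal D}r(\tau,d)$ for a set $\mathcal D$ of demands. We study
$$\eta^\star_{\mathcal D}:=\inf_{\tau\ge0}\eta_{\mathcal D}(\tau),\qquad \eta(G,\mathcal W):=\sup_{\ell}\ \inf_{\tau\ge0}\ \sup_{d}\ r(\tau,d).$$
The first quantity is the best ratio on a given instance. The second is the best guarantee that a topology allows, and it lies in $[1,\rho_p]$ by (1). Restricting it to strictly positive demands changes nothing, because equilibria depend continuously on demand [15].

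The toll may depend on the whole network, all latencies, and $\mathcal D$. Lower bounds therefore apply to the combined toll $\tau^\star(d_0)+\lambda\mu$ of [1] for every base demand $d_0$, penalty $\mu\ge0$, and scale $\lambda\ge0$.

**Graded networks and conflicts.** Our classifications show that each network in the classes considered has one of the following two properties.

**Definition 3 (Graded network).** A network is *graded* if there are link weights $\psi_e>0$ under which any two routes of the same OD pair have equal weight.

**Definition 4 (Conflict).** A *conflict* consists of OD pairs $w_0,w_1$, possibly equal, link sets $L,U\subseteq\mathcal E$, and distinct links $g\in U\setminus L$ and $h\in U$ such that:

- **(C1)** $L$ contains a $w_0$-route.
- **(C2)** Every $w_1$-route in $U$ contains exactly one of $g$ and $h$, and both cases occur.
- **(C3)** For every $w_0$-route $P\subseteq L$ and every $w_1$-route $Q\subseteq U$ through $g$, there are a $w_0$-route $P'$ and a $w_1$-route $Q'\subseteq U$ with
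$$\mathbf 1_{P'}+\mathbf 1_{Q'}\le\mathbf 1_P+\mathbf 1_Q-\mathbf 1_{\{g\}}.\tag{2}$$

Since $g\notin P$, both $P'$ and $Q'$ avoid $g$. In particular, $Q'$ contains $h$.

**Design of the latencies.** Given a conflict, choose $\xi\in(0,1/4]$ and numbers $\omega_e>0$ with $\zeta:=\sum_e\omega_e\le\xi^2$. With brackets denoting indicators, set
$$\ell_e(x):=\omega_e(1+x^p)+\xi\,[e\notin L]+(x/\xi)^p\,[e\notin U]+[e=g]+x^p\,[e=h].\tag{3}$$
Links outside $L$ are too slow for light traffic, and links outside $U$ are too narrow for heavy traffic. The links $g$ and $h$ form Pigou's two-link example. The first term makes all coefficients positive. Put $N:=|\mathcal E\setminus L|+|\mathcal E\setminus U|$.

## IV. THEORETICAL ANALYSIS

The classifications use one of two assumptions.

**(A1) Common terminal:** All OD pairs have the same destination, or all have the same origin.

**(A2) Two-way network:** $G$ arises from a simple undirected graph by replacing each edge with two opposite links, whose latencies may differ. Moreover, $(s,t)\in\mathcal W$ implies $(t,s)\in\mathcal W$.

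Section IV-A treats graded networks and conflicts, Section IV-B gives the classifications, and Sections IV-C and IV-D prove hardness. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $p$ and, where a conflict is involved, on $N$.

### A. Optimal Tolls and the Cost of a Conflict

The first statement is the construction of [5], in the form we need.

**Proposition 1 (Optimal tolls, after [5]).**
*(i) A graded network has a toll with $r(\tau,d)=1$ for every $d$.*
*(ii) A network whose useful links are acyclic is graded.*
*(iii) Suppose there is one OD pair, $G'$ is an acyclic subgraph containing a route, and $\bar d<\infty$. Then one toll on $G$ induces the optimum of $G'$ at every demand $d\le\bar d$.*

*Proof.* (i) Take $\tau_e:=\Lambda\psi_e-\frac p{p+1}a_e$, which is nonnegative for large $\Lambda$. Then
$$\ell_e(x)+\tau_e=\tfrac1{p+1}\bigl(a_e+(p+1)\beta_ex^p\bigr)+\Lambda\psi_e.$$
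The last term contributes equally to all routes of an OD pair. Drivers therefore compare routes by marginal cost.

(ii) Number the nodes in a topological order of the useful links. Give each useful link the difference of the numbers at its ends, and give the other links weight $1$.

(iii) Apply (i) and (ii) to $G'$. On every other link, charge more than the tolled cost of a fixed route of $G'$ carrying flow $\bar d$. No equilibrium uses those links. ∎

We next show that, in a conflict, a toll that serves light traffic cannot help heavy traffic. The *light demand $d$* consists of $d\le\xi^{1+1/p}$ units for $w_0$ and nothing else. The *heavy demand* consists of one unit for $w_1$ and nothing else.

**Proposition 2 (Light and heavy traffic).** *Consider a conflict with latencies (3).*
*(i) The optimal average latency is at most $2\zeta+(N+1)(d/\xi)^p$ at a light demand $d$. It is at most $1/\rho_p+O(\xi)$ at the heavy demand.*
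*(ii) If a toll gives equilibrium average latency below $\xi$ at some light demand, then it gives equilibrium average latency at least $1-O(\xi)$ at the heavy demand.*

*Proof.* (i) Send the light demand along a route in $L$. Split the heavy demand between a route in $U$ through $h$ and one through $g$, in the proportions that attain the minimum in (1). The other terms of (3) add at most $N\xi+2\zeta$.

(ii) Every route that leaves $L$ has latency at least $\xi$. Hence the light equilibrium uses a route $P\subseteq L$. At that demand, every route avoiding $g$ has latency at most $2\zeta+N\xi+(N+1)(d/\xi)^p=O(\xi)$. The equilibrium condition gives
$$\tau(P)-\tau(P')\le O(\xi)\quad\text{for every $w_0$-route $P'$ avoiding }g.\tag{4}$$

Now let $f$ be the heavy equilibrium, with a fixed decomposition into routes. Let $x$ be the flow on routes in $U$ through $h$, let $y$ be the flow on routes in $U$ through $g$, and let $z:=1-x-y$. For $e\notin U$, convexity gives
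$$f_e\ell_e(f_e)\ge f_e^{p+1}/\xi^p\ge(p+1)f_e-p\xi.$$
Every route counted in $z$ has a link outside $U$. Therefore
$$\mathcal J(f)\ge f_h^{p+1}+y+(p+1)z-Np\xi.\tag{5}$$

If $y=0$, then $f_h^{p+1}\ge(1-z)^{p+1}\ge1-(p+1)z$, and (5) proves the claim.

If $y>0$, take a used route $Q\subseteq U$ through $g$, and let $P',Q'$ be given by (C3). Since $\tau\ge0$, inequalities (2) and (4) imply
$$\tau(Q')-\tau(Q)\le\tau(P)-\tau(P')\le O(\xi).$$
The latency of $Q$ is at least $1$, and that of $Q'$ is at most $f_h^p+O(\xi)$. Since $Q$ is used, it follows that $f_h^p\ge1-O(\xi)$. Thus $f_h^{p+1}\ge xf_h^p\ge x-O(\xi)$, and (5) again proves the claim. ∎

**Corollary 1 (A conflict forces the full loss).** *Suppose a network has a conflict. For every $\varepsilon\in(0,1)$, there are latencies and a set $\mathcal D$ of two demands with $\eta^\star_{\mathcal D}\ge\rho_p-\varepsilon$. The two total demands differ by a factor $O(\varepsilon^{-1-1/p})$. In particular, $\eta(G,\mathcal W)=\rho_p$.*

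*Proof.* Take the heavy demand and the light demand defined by $(d/\xi)^p=\xi/(2\rho_p(N+1))$. For small $\xi$, the optimal average latency at the light demand is at most $\xi/\rho_p$. By Proposition 2, every toll has ratio at least $\rho_p$ at the light demand or ratio at least $\rho_p-O(\xi)$ at the heavy demand. Choose $\xi$ proportional to $\varepsilon$. ∎

### B. Topological Characterization

**Theorem 1 (Common origin or destination).** *Under (A1), $\eta(G,\mathcal W)=1$ if the useful links are acyclic. Otherwise the network has a conflict, and $\eta(G,\mathcal W)=\rho_p$.*

*Proof.* The acyclic case is Proposition 1. Suppose the useful links contain a directed cycle. Reversing all links if necessary, assume a common destination $t$.

We first find two routes that visit two nodes in opposite orders. Write $u\prec v$ if some route visits $u$ strictly before $v$, and suppose that $u\prec v\prec u$ never holds. Let $P$ witness $u\prec v$, and let $Q$ witness $v\prec v'$. The walk $P[\cdot,v]\,Q[v,t]$ is simple, because a repeated node $q$ would satisfy $q\prec v\prec q$. It is therefore a route, and $u\prec v'$. Thus $\prec$ is a strict partial order that increases along every useful link. This contradicts the cycle.

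So let $P$ and $Q$ be routes that visit two nodes in opposite orders, and let $w_0$ and $w_1$ be their OD pairs. List their common nodes in the order of $Q$. Let $v,u$ be the first consecutive entries such that $u$ precedes $v$ on $P$. Let $g$ and $h$ be the links leaving $v$ on $Q$ and $P$, respectively. They differ, since otherwise $u$ would be the successor of $v$ on $P$. Hence $g\notin P$. Set
$$L:=P,\qquad U:=Q\cup P[v,t].$$
Condition (C1) holds.

By the choice of $v$, no node before $v$ on $Q$ lies on $P[v,t]$. Every $w_1$-route in $U$ therefore starts with $Q[\cdot,v]$ and leaves $v$ through exactly one of $g$ and $h$. The routes $Q$ and $Q':=Q[\cdot,v]\,P[v,t]$ show that both cases occur. This is (C2).

Let $\tilde Q\subseteq U$ be any $w_1$-route through $g$. The interior nodes of $Q[v,u]$ are not on $P$, so $\tilde Q$ follows $Q$ as far as $u$. Let $P'$ be a route contained in the walk $P[\cdot,u]\,\tilde Q[u,t]$. Then
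$$\mathbf 1_{P'}+\mathbf 1_{Q'}\le\mathbf 1_P+\mathbf 1_{\tilde Q}-\mathbf 1_{P[u,v]}-\mathbf 1_{Q[v,u]}.$$
Since $g\in Q[v,u]$, this gives (C3). Corollary 1 completes the proof. ∎

A conflict remains a conflict when OD pairs are added. Thus any network in which the routes into some destination cover a directed cycle has $\eta(G,\mathcal W)=\rho_p$.

We now turn to two-way networks. Decompose the undirected graph into blocks, each of which is a single edge or a maximal 2-connected subgraph. All routes of an OD pair traverse the same blocks, and they enter and leave each block at the same two nodes. We call this unordered pair a *terminal pair* of the block.

A block with $k\ge1$ distinct terminal pairs is a *necklace* if it has the following form. It consists of $2k$ series–parallel graphs, called beads, joined end to end in a ring at nodes $n_1,\dots,n_{2k}$. Its terminal pairs are the opposite pairs $\{n_i,n_{i+k}\}$ for $1\le i\le k$.

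**Theorem 2 (Two-way networks).** *Under (A2), $\eta(G,\mathcal W)=1$ if every 2-connected block that has a terminal pair is a necklace. Otherwise the network has a conflict, and $\eta(G,\mathcal W)=\rho_p$.*

*Proof.* Suppose all these blocks are necklaces. In each bead, rescale the numbering from (F1) to run from $0$ to $1$. Give both directions of an edge the absolute difference of the numbers at its ends, and give all remaining links weight $1$. A simple path between opposite terminals crosses exactly $k$ beads, so it has weight $k$. The network is graded, and Proposition 1 applies.

Conversely, suppose there is no conflict. Let $B$ be a 2-connected block with $k\ge1$ terminal pairs. We show that $B$ is a necklace.

All simple paths in $B$ joining a terminal pair in a given direction extend to routes by the same segments outside $B$. By (A2), both directions are available. By the proof of Theorem 1, no two paths in the same direction visit two nodes in opposite orders. By 2-connectivity, every edge of $B$ lies on such a path. Thus (F1) shows that $B$ is series–parallel for each terminal pair $\{x,y\}$. Being 2-connected, it is a parallel composition.

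Define the *branches* of $\{x,y\}$ to be the edge $xy$, if present, and the components of $B-x-y$ together with their attachments to $x$ and $y$. There are at least two branches, and each contains an $x$–$y$ path.

*Claim: if $\{x',y'\}$ is another terminal pair, then $x'$ and $y'$ lie in different components of $B-x-y$.*

Suppose not. Then $x'$ and $y'$ belong to one branch of $\{x,y\}$. By Menger's theorem, two disjoint paths join $\{x',y'\}$ to $\{x,y\}$, and they stay in that branch. Name the nodes so that these paths are $X$ from $x'$ to $x$ and $Y$ from $y$ to $y'$. At least one of them has an edge.

Let $Z$ be an $x$–$y$ path in another branch of $\{x,y\}$. The simple path $XZY$ lies in one branch of $\{x',y'\}$. Let $Z'$ be an $x'$–$y'$ path in another branch of that pair. With bars denoting reversal, extend
$$XZY,\qquad Z',\qquad \bar XZ'\bar Y,\qquad Z$$
to routes $P,P',Q,Q'$, respectively. Use the same outer segments for $P,P'$ and the same outer segments for $Q,Q'$.

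Set $L:=P$ and $U:=Q\cup Q'$, and choose $g\in\bar X\cup\bar Y$ and $h\in Z$. The only routes of the relevant pairs are $P$ in $L$ and $Q,Q'$ in $U$. Also $g\notin P$, and
$$\mathbf 1_P+\mathbf 1_Q-\mathbf 1_{P'}-\mathbf 1_{Q'}=\mathbf 1_X+\mathbf 1_{\bar X}+\mathbf 1_Y+\mathbf 1_{\bar Y}\ge\mathbf 1_{\{g\}}.$$
This is a conflict, which proves the claim.

If $k=1$, the parallel composition makes $B$ a necklace with two beads. If $k\ge2$, the claim shows that the terminal pairs are disjoint and that each separates every other. Fix a pair $\{x,y\}$. Every other pair meets every $x$–$y$ path. Hence $\{x,y\}$ has exactly two branches, and each contains $k-1$ other terminals that lie on all of its $x$–$y$ paths.

In the numbering from (F1), no edge of a branch jumps over one of these terminals. They therefore cut the branch into $k$ pieces in series, each series–parallel by (F1). This gives a ring of $2k$ beads. Each terminal pair separates all the others, so it has $k-1$ terminals on either side and is an opposite pair. ∎

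### C. Hardness under Large Demand Shifts

On a cyclic topology, a particular instance may still have an excellent toll. The next theorem shows that such instances are hard to distinguish from the worst ones.

**Theorem 3 (Tight hardness).** *Fix $\varepsilon\in(0,1/10)$. There is an integer $\gamma=O(\varepsilon^{-3})$ such that, for every fixed $K\ge1$, it is NP-hard to distinguish the following cases for an instance with one OD pair and rational coefficients:*

- *(Y) One toll has $r(\tau,d)\le1+\varepsilon$ for all $d\in(0,\gamma^K]$.*
- *(N) Every toll has $r(\tau,d)\ge\rho_p-\varepsilon$ at all but at most one of the demands $1,\gamma,\dots,\gamma^K$.*

*Proof.* Let $H$ be an instance of (F2), and write $v:=t_1$. Form a gadget by adding an origin $s$, a destination $t$, and the five links
$$b:=(s,s_1),\quad(s,v),\quad h:=(v,t),\quad g:=(v,s_2),\quad(t_2,t).$$
Let $L$ contain all links except $(s,v)$, $g$, and $(t_2,t)$. Let $U$ contain all links except $b$. Thus $N=4$, regardless of $H$.

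Let $1/\xi$ be a large integer, and put $\gamma:=\xi^{-3}$ and $\omega:=\gamma^{-pK}/6$. Use the latencies (3), with $\omega_e=\omega$ on the five new links and $\omega_e=\xi\omega/|\mathcal E(H)|$ on $H$. Then $\zeta\le\gamma^{-pK}\le\xi^{3K}$.

The instance consists of $K$ gadgets in series. Copy $j\in\{1,\dots,K\}$ has latencies $\xi^{-j}\ell_e(x/\gamma^j)$. It can be built in polynomial time, and its equilibria and optima decompose over the copies.

*Suppose $H$ is linked.* Let $G'$ consist of the five new links and the two disjoint paths. This subgraph is acyclic. We show that its optimum is within a factor $1+O(\xi)$ of the gadget's optimum at every demand $d$.

Call a route that avoids $v$ a *bypass*. It contains $b$ and $(t_2,t)$. If the gadget's optimum $f$ uses a bypass, comparing its marginal cost with that of the route $s,v,t$ gives
$$2\omega+\xi+(p+1)(f_b/\xi)^p\le2\omega+\xi+(p+1)(1+2\omega)d^p.$$
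Hence the total bypass flow is at most $2\xi d$. Delete it and rescale the remaining flow to demand $d$. The cost grows by a factor of at most $(1-2\xi)^{-(p+1)}$.

All remaining routes pass through $v$. Move their portions in $H$ onto the two disjoint paths. The flows on the five new links do not change, and the two paths cost at most $\xi$ times as much as $b$ and $g$, respectively. This proves the factor $1+O(\xi)$.

Apply Proposition 1(iii) to the $K$ copies of $G'$, with $\bar d=\gamma^K$. The resulting toll has ratio $1+O(\xi)$ throughout $(0,\gamma^K]$.

*Suppose $H$ is not linked.* We check that $L,U,g,h$ form a conflict. Conditions (C1) and (C2) follow from our assumptions on $H$. A route $P\subseteq L$ consists of $b$, an $s_1$–$v$ path in $H$, and $h$. A route $Q\subseteq U$ through $g$ consists of $(s,v)$, $g$, an $s_2$–$t_2$ path in $H$, and $(t_2,t)$. The two paths in $H$ share a node $q$. Then (2) holds when $Q'$ is the route $s,v,t$ and $P'$ is any route contained in $P[s,q]\,Q[q,t]$.

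At demand $\gamma^i$, where $0\le i\le K$, measure average latency in units of $\xi^{-i}$. Copy $j$ then contributes $\xi^{i-j}$ times the average latency of the unscaled gadget at demand $\gamma^{i-j}$. For the optimum, the contributions are bounded as follows.

- Copy $i$, if $i\ge1$, contributes at most $1/\rho_p+O(\xi)$, by Proposition 2(i).
- Copy $i+k$, for $k\ge1$, contributes at most $\xi^{-k}(2\zeta+5\xi^{(3k-1)p})=O(\xi^k)$, by the same proposition.
- Copy $i-k$, for $k\ge1$, contributes at most $\xi^k\bigl(1+3\xi+\zeta(1+\gamma^{pK})\bigr)=O(\xi^k)$, using a route in $U$ through $g$.

The optimal average latency is therefore at most $1/\rho_p+O(\xi)$ at every level, with a constant independent of $K$.

Fix a toll. If the equilibrium average latency is at least $1$ at every level, all ratios are at least $\rho_p-O(\xi)$. Otherwise, let $i$ be the first level at which it is below $1$, and consider any $j>i$. The unscaled gadget, with the tolls of copy $j$ multiplied by $\xi^j$, has average latency below $\xi^{j-i}\le\xi$ at the light demand $\gamma^{i-j}\le\xi^3$. By Proposition 2(ii), copy $j$ contributes at least $1-O(\xi)$ at level $j$. Thus every level other than $i$ has ratio at least $\rho_p-O(\xi)$.

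Choosing $\xi$ to be a sufficiently small multiple of $\varepsilon$ gives (Y) and (N). ∎

**Corollary 2 (Approximation threshold).** *Assume $\mathrm P\ne\mathrm{NP}$ and fix $\alpha<\rho_p$. No polynomial-time algorithm always returns a toll with $\eta_{\mathcal D}(\tau)\le\alpha\eta^\star_{\mathcal D}$. This holds for one OD pair, whether $\mathcal D$ has two points or is an interval. The zero toll achieves the factor $\rho_p$.*

*For intervals, the lower bound persists if the algorithm may return any fixed number $K$ of tolls and use the best of them after observing the demand.*

*Proof.* Choose $\varepsilon$ with $\alpha(1+\varepsilon)<\rho_p-\varepsilon$, and run the algorithm on the instances of Theorem 3. Take $\mathcal D=[1,\gamma^K]$, or take $K=1$ and $\mathcal D=\{1,\gamma\}$. In case (Y), the output achieves ratio at most $\alpha(1+\varepsilon)$ at each of the $K+1$ levels. In case (N), there is a level at which all $K$ tolls have ratio at least $\rho_p-\varepsilon$.

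These ratios can be computed to any fixed accuracy in polynomial time. Both flows solve convex programs over a flow polytope [16], and an objective error $\delta$ gives link-flow errors of at most $((p+1)\delta/\min_e\beta_e)^{1/(p+1)}$. The algorithm would therefore distinguish the two cases. The claim about the zero toll is (1). ∎

### D. Hardness under Small Demand Shifts

The preceding construction uses widely separated demands. Hardness remains on arbitrarily narrow ranges, where the benchmark is the Pigouvian toll without any correction.

**Theorem 4 (Small shifts).** *Fix a rational $\theta\in(0,1/2]$. Consider instances with one OD pair and $\mathcal D=[(1-\theta)d_0,(1+\theta)d_0]$.*
*(i) On every instance, $\eta_{\mathcal D}(\tau^\star(d_0))\le1+O(\theta^2)$.*
*(ii) There is $c>0$, depending only on $p$, such that for every fixed $\varepsilon\in(0,c\theta^2)$ it is NP-hard to distinguish $\eta^\star_{\mathcal D}\le1+\varepsilon$ from $\eta^\star_{\mathcal D}\ge1+c\theta^2$.*

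*Proof.* (i) Let $f^0:=f^\star(d_0)$ and $m:=\nabla\mathcal J(f^0)$, and consider the demand $\sigma d_0\in\mathcal D$. Under $\tau^\star(d_0)$, the Beckmann potential equals
$$\bigl(\mathcal J(f)+p\langle m,f\rangle\bigr)/(p+1).$$
The flow $\sigma f^0$ uses only $m$-shortest routes, so it minimizes $\langle m,f\rangle$ at this demand. The equilibrium consequently costs at most $\mathcal J(\sigma f^0)$.

By convexity, the optimum costs at least $\mathcal J(f^0)+(\sigma-1)\langle m,f^0\rangle$. The difference between these two bounds is
$$\bigl(\sigma^{p+1}-1-(p+1)(\sigma-1)\bigr)\sum_e\beta_e(f_e^0)^{p+1}=O(\theta^2)\,\mathcal J(f^0).$$
Finally, $\mathcal J(f^0)\le2^{p+1}\mathcal J(f^\star(\sigma d_0))$, by rescaling the latter flow to demand $d_0$.

(ii) *Construction.* Take $d_0=2$. Let $H$ be an instance of (F2), write $v:=t_1$, and add nodes $s,u,t$, with OD pair $(s,t)$. Add four *main* links with latencies
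$$\ell_{su}(x)=\ell_{vt}(x)=1+\frac{2x^p}{p+1},\qquad \ell_{sv}(x)=\ell_{t_2t}(x)=2+\frac{x^p}{p+1}.$$
The *side* links are $(u,s_1)$, $g:=(v,s_2)$, $(u,t_2)$, and the links of $H$. Give the first two the nominal latencies $\theta/4$ and $\theta/2$, and give the others nominal latency $0$.

Let $\mathcal J_0$ be the social cost with these latencies. To obtain BPR latencies, add $\zeta(1+x^p)/(|\mathcal E|(1+3^p))$ to each side link, for a rational $0<\zeta\le\min\{\varepsilon/3,c\theta^2\}$. For $d\in\mathcal D\subseteq[1,3]$, this adds at most $\zeta$ to any route. Hence $0\le\mathcal J-\mathcal J_0\le3\zeta$.

There are five types of route:

1. $s,u,t_2,t$;
2. $s,v,t$;
3. $s,u,s_1$, then through $H$ to $v$, then $t$;
4. $s,v,s_2$, then through $H$ to $t_2$, then $t$;
5. routes that start with $s,u,s_1$ and end with $t_2,t$.

*Suppose $H$ is linked.* The added links and the two disjoint paths form an acyclic subgraph. Any flow can be moved onto it without increasing $\mathcal J_0$: send types 3 and 4 along the chosen paths, and replace type 5 by type 1. Since $\mathcal J_0\ge1$, Proposition 1(iii) gives $\eta^\star_{\mathcal D}\le1+3\zeta\le1+\varepsilon$.

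*Nearly optimal flows.* For the other case, we first locate the nearly optimal flows at the endpoints of $\mathcal D$. Let $z_i$ be the flow of type $i$, and put $x:=f_{su}$ and $y:=f_{vt}$. Then $x+y-d=z_3-z_4$. With $M(x):=x\ell_{su}(x)+(d-x)\ell_{sv}(d-x)$, we have
$$\mathcal J_0\ge M(x)+M(y)+\tfrac\theta4(z_3+z_5)+\tfrac\theta2z_4,\tag{6}$$
with equality when $z_5=0$. On $[0,d]$,
$$M'(x)=2x^p-(d-x)^p-1,\qquad 2^{1-p}\le M''(x)\le p3^p.$$

At $d=d_-:=2-2\theta$, we have $M'(d/2)\le-\theta$ and $M'(d)\ge1$. The solution $x_-$ of $M'(x_-)=-\theta/4$ therefore satisfies $2x_--d=\Omega(\theta)$ and $d-x_-=\Omega(1)$. Substitute $z_3=x+y-d+z_4$ in (6). The minimum of $\mathcal J_0$ is attained at $z_1=z_2=d-x_-$ and $z_3=2x_--d$, and
$$\mathcal J_0-\min\mathcal J_0\ge2^{-p}\bigl((x-x_-)^2+(y-x_-)^2\bigr)+\tfrac\theta4(z_4+z_5).\tag{7}$$

At $d=d_+:=2+2\theta$, we have $M'(d/2)\ge\theta$ and $M'(0)<0$. The solution $x_+>0$ of $M'(x_+)=\theta/2$ satisfies $d-2x_+=\Omega(\theta)$. Substitute $z_4=z_3+d-x-y$ in (6). The minimum is attained at $z_1=z_2=x_+$ and $z_4=d-2x_+$, and
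$$\mathcal J_0-\min\mathcal J_0\ge2^{-p}\bigl((x-x_+)^2+(y-x_+)^2\bigr).\tag{8}$$

*Suppose $H$ is not linked.* Assume that a toll has ratio at most $1+c\theta^2$ at both endpoints. Its equilibria make the left sides of (7) and (8) $O(c\theta^2)$. Thus $x$ and $y$ lie within $O(\sqrt c\,\theta)$ of $x_\pm$ at $d_\pm$, and $z_4+z_5=O(c\theta)$ at $d_-$. For small $c$, it follows that
$$z_3\ge x+y-d>0\quad\text{and}\quad z_1=d-y-z_4-z_5>0\quad\text{at }d_-,$$
$$z_4\ge d-x-y>0\quad\text{at }d_+.$$

Let $S_1$ be the $u$–$v$ part of a type 3 route used at $d_-$. Let $S_2$ be the $v$–$t_2$ part of a type 4 route used at $d_+$. Their portions in $H$ meet, so there is a $u$–$t_2$ path $S$ with $\mathbf 1_S\le\mathbf 1_{S_1}+\mathbf 1_{S_2}-\mathbf 1_{\{g\}}$.

On side links, let $\hat\tau_e$ be the toll plus the nominal latency. Put $\kappa:=\tau_{sv}-\tau_{su}$, and let $\Delta_\pm$ be the equilibrium value of $\ell_{sv}-\ell_{su}$ at $d_\pm$. Compare the type 3 route with type 2 at $d_-$, the type 4 route with type 1 at $d_+$, and type 1 with the route through $S$ at $d_-$. This gives
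$$\begin{aligned}
\hat\tau(S_1)&\le\Delta_-+\kappa,\\
\hat\tau(S_2)&\le-\Delta_+-\kappa+\hat\tau_{ut_2}+\zeta,\\
\hat\tau_{ut_2}&\le\hat\tau(S)+\zeta\le\hat\tau(S_1)+\hat\tau(S_2)-\theta/2+\zeta.
\end{aligned}$$
Adding them yields $\theta/2\le\Delta_--\Delta_++2\zeta$.

On the other hand, $\ell_{sv}(d-x)-\ell_{su}(x)=(p-M'(x))/(p+1)$. Hence
$$\Delta_--\Delta_++2\zeta\le\frac{3\theta}{4(p+1)}+O(\sqrt c\,\theta)\le\frac{3\theta}8+O(\sqrt c\,\theta).$$
For small $c$ this is a contradiction. Therefore $\eta^\star_{\mathcal D}\ge1+c\theta^2$. ∎

The Pigouvian toll can be approximated by convex programming, and [1, Prop. 2] controls the effect of rounding it. Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial-time correction improves the order of its guarantee, even on instances where an almost perfect fixed toll exists.

## V. EXAMPLES AND DISCUSSION

**Curvature and the dichotomy.** The graph of Fig. 1 has $\eta(G,\mathcal W)=\rho_p$. Deleting the link $v\to u$ gives $\eta(G,\mathcal W)=1$. The two graphs have the same undirected projection, on which [1] computes curvature. In both, the curvature is $2$ on the outer edges and $4$ on the bridge. This curvature therefore does not determine whether robust tolls exist.

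**Street networks.** Under (A2), the value is $\rho_p$ as soon as two distinct terminal pairs of a block share a node. In particular, a connected two-way network with demand between all pairs of nodes has value $1$ exactly when it is a tree.

**Revising tolls.** In Theorem 3, let $H$ consist of the four links $s_1\to q$, $s_2\to q$, $q\to t_1$, and $q\to t_2$. This gives an explicit network with $9K$ links and one OD pair. On it, no $K$ toll plans achieve ratio below $\rho_p-\varepsilon$ at all $K+1$ demand levels. This conclusion needs no complexity assumption.

**Conclusions.** Under (A1) or (A2), a topology either admits an optimal nonnegative fixed toll for all common-exponent BPR latencies, or admits no worst-case improvement over untolled routing. With one OD pair and two demands, the zero toll already has the best approximation factor achievable in polynomial time, unless $\mathrm P=\mathrm{NP}$. These are worst-case statements, and they are consistent with the improvements in bottleneck flow observed in [1]. They show that stronger efficiency guarantees require further assumptions on the topology, the latencies, or the demand range, or else subsidies. We have not classified directed networks with arbitrary OD sets, and Theorem 4 determines the order of its threshold but not the constant.
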